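\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{A Sharp Generalized Sampling Theorem for Irregularly Sampled Frequency Localized Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hammerich's generalized sampling theorem bounds the pointwise error of reconstructing a prefiltered signal from equidistant samples by a weighted spectral moment $M_w$ of the prefilter. The theorem is extended here to arbitrary sampling sets with gaps of length at most $\lambda$, and the smallest factor in front of $M_w$ that serves all prefilters and all such sets is studied. (1) On the real line this factor is determined, up to absolute constants, for every nondecreasing weight $w$. (2) For a class of weights containing all Gaussian weights and the monomials of degree at least six it is determined exactly, in every dimension: the squared relative error is at most $M_w/w(\pi/\lambda)$ if each point lies within $\lambda/2$ of a sampling point. (3) For equidistant samples on the line the exact factor is given for every nondecreasing weight. The main tools are an aliasing estimate for irregular samples on the line that remains valid at the Nyquist gap, and a Duffin--Schaeffer inequality in which a moment condition replaces bandlimitation. Ideal low-pass, Gaussian and B-spline prefilters serve as examples.
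\end{abstract}

\section{Introduction}
A realizable prefilter attenuates high frequencies but does not remove them. Its output can therefore be recovered from samples only approximately, and one would like to read off the error from some measure of the spectral spread of the filter. The generalized sampling theorem of Hammerich \cite[Theorem 3]{Ham} does this for regular sampling. Let the translates $\varphi(\cdot-n\lambda)$ of the prefilter function form a Riesz basis of their closed span, and let $w$ be a positive increasing weight growing at least like $\xi^{1+\epsilon}$. Then the relative reconstruction error $\epsilon(x)$ satisfies
\begin{equation}
 \epsilon^2(x)\le 8M_w(\varphi)\sum_{n=1}^\infty\frac1{w((2n-1)\Omega)},\qquad \Omega=\frac\pi\lambda, \label{old}
\end{equation}
where $M_w(\varphi)=\int w(|\xi|)|\hat\varphi(\xi)|^2\,d\xi$.

Several results in the literature sharpen or extend (\ref{old}). For regular sampling, the aliasing estimate of Weiss and Brown \cite{Weiss}, \cite{Brown} yields the bound $4M_w(\varphi)/w(\Omega)$, and minimax errors averaged over $x$ are known for monomial moments \cite{GK}, \cite{ZB}. For irregular samples with gaps at most $\lambda$, Beurling's theorem \cite{Beurling} in the sharp form of Olevskii and Ulanovskii \cite{OU} yields
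\begin{equation}
 \epsilon^2(x)\le\bigl(1+\sec(\omega\lambda/2)\bigr)^2\,\frac{M_w(\varphi)}{w(\omega)},\qquad 0<\omega<\Omega. \label{viaB}
\end{equation}
This bound blows up as $\omega\to\Omega$, and for $w(\xi)=\xi^s$ its best case exceeds $M_w(\varphi)/w(\Omega)$ by a factor of order $s^2$. For the particular weights $\xi^{2r}$, $r=1,2,\ldots$, Kolmogorov's comparison theorem \cite{Kol} lowers that factor to the square of the $r$th Favard constant, which is larger than $3/2$. Finally, the worst relative error is the power function of kernel interpolation, for which many convergence rates at scattered points are known \cite{MN}, \cite{WS}, \cite{Wend}, with constants that in general depend on the kernel and the dimension.

Our aim is to find the correct form of (\ref{old}) when nothing is known about the sampling set except that its gaps are at most $\lambda$. Neither a Riesz basis condition nor a growth condition will be needed. On the line we prove for every nondecreasing weight that
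\[
 \epsilon^2(x)\le\frac{16\,M_w(\varphi)}{A_w(\lambda)},\qquad
 A_w(\lambda)=\inf_{N\ge1}\max\Bigl\{w\bigl((1-\tfrac1N)\Omega\bigr),\,\frac{w(N\Omega)}{N^2}\Bigr\}.
\]
The constant $16$ is exact for some weights, and for no weight can it be replaced by a number below $1/10$. For Gaussian weights, for monomials of degree at least six and for other weights that we call admissible, we prove in every dimension the best possible estimate
\[
 \epsilon^2(x)\le\frac{M_w(\varphi)}{w(\Omega)}.
\]
Its right-hand side is one eighth of the first term in (\ref{old}), and it cannot be lowered even for regular sampling on the line. Throughout, optimality refers to the worst case over all prefilters and all sampling sets under consideration. To our knowledge both estimates are new. Their proofs build on the comparison methods of Duffin and Schaeffer \cite{DS37}, \cite{DS38} and on the restriction to a line used in \cite{OU}.

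Section 2 lists the assumptions and introduces admissible weights. Section 3 contains the reconstruction series and a method for obtaining lower bounds. The two main inequalities are proved in Section 4 and turned into error estimates in Section 5. The sampling theorem and some instances of it follow in Section 6.

We write $\|\cdot\|$ for the norm of $L^2(\R^d)$, $\|\cdot\|_\infty$ for the supremum norm and $t_+=\max\{t,0\}$. The Fourier transform is $\hat f(\xi)=(2\pi)^{-d/2}\int e^{-ix\cdot\xi}f(x)\,dx$. The Wiener algebra $\mathcal W$ consists of the functions $h(x)=\int e^{ix\cdot\xi}H(\xi)\,d\xi$ with $H\in L^1(\R^d)$; they are continuous and vanish at infinity. The letters $G,H$ always denote the spectral functions of $g,h\in\mathcal W$ in this sense, and $\Omega$ always means $\pi/\lambda$.

\section{Prefilter, Weights and Sampling Sets}
As in \cite{Ham}, an input signal $f\in L^2(\R^d)$ passes through the prefilter
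\[
 (\boldsymbol P_\varphi f)(x)=\int f(y)\overline{\varphi(y-x)}\,dy=\int e^{ix\cdot\xi}\,\overline{\hat\varphi(\xi)}\hat f(\xi)\,d\xi .
\]
Our standing assumptions are these.

(i) $\varphi\in L^2(\R^d)$ and $\varphi\ne0$.

(ii) The \textit{weight} $w:[0,\infty)\to[0,\infty)$ is nondecreasing and right-continuous, and
\[
 M_w(\varphi)=\sup_{|\theta|=1}\int w(|\xi\cdot\theta|)\,|\hat\varphi(\xi)|^2\,d\xi<\infty .
\]

(iii) The sampling set $X\subseteq\R^d$ is \textit{$\lambda$-dense}, that is, $X$ is closed and every point of $\R^d$ has distance at most $\lambda/2$ from $X$.

\noindent For $d=1$ the moment in (ii) is that of \cite{Ham}, and (iii) says that the gaps of $X$ have length at most $\lambda$. No separation of the sampling points is required. Right-continuity is only a normalization, since it can be achieved without changing $M_w(\varphi)$. We abbreviate $v=\sqrt w$.

The exact constant will be obtained for weights that can be touched from below by certain cubic splines. For $0<a\le2$ let $k_a$ be the $C^2$ function on $\R$ whose second derivative has period $2$ and which satisfies
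\begin{equation}
 k_a(\xi)=a^{-3}\bigl[(a-1+\xi)_+^3+(a-1-\xi)_+^3\bigr],\qquad|\xi|\le1. \label{ka}
\end{equation}
On $[-1,1]$ the function $k_a''$ is nonnegative, even and convex. Hence $0\le k_a''\le k_a''(1)$ on $\R$. Moreover $k_a$ is even and convex, $k_a(1)=1$, and $k_a(\xi)\asymp\xi^2$ as $|\xi|\to\infty$.

\begin{definition}
Let $\omega>0$. A weight $w$ is $\omega$-admissible if $w(\omega)>0$ and there are a number $c\ge0$ and a finite positive measure $m$ on $(0,2]$ such that
\begin{equation}
 v(\xi)\ge c+\int k_a(\xi/\omega)\,dm(a)\quad\forall\xi\ge0, \label{adm}
\end{equation}
with equality at $\xi=\omega$.
\end{definition}

\begin{proposition}\label{P_adm}
Put $e_b(\xi)=(\xi-b)_+^3+(-\xi-b)_+^3$ for $b\in\R$. If $v=\int e_b\,d\nu(b)$ with a positive measure $\nu$, then $w$ is $\omega$-admissible whenever $w(\omega)>0$. This applies to
\[
 w(\xi)=\xi^s\ \ (s\ge6),\qquad w(\xi)=e^{s\xi^2}\ \ (s>0),\qquad w(\xi)=(\xi-b)_+^6\ \ (b\ge0).
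\]
\end{proposition}
\textit{Proof.} Since $e_b(\omega\xi)=\omega^3e_{b/\omega}(\xi)$, we may take $\omega=1$. It suffices to find for each $e_b$ a minorant of the form (\ref{adm}) that touches it at $\xi=1$, and to integrate these minorants against $\nu$.

For $b\ge1$ the zero function will do. For $-1\le b<1$ put $a=1-b$. Then $e_b=a^3k_a$ on $[-1,1]$, and for $\xi\ge1$ we have $e_b''(\xi)\ge e_b''(1)=a^3k_a''(1)\ge a^3k_a''(\xi)$. So $e_b\ge a^3k_a$. For $b<-1$ we use $k_2(\xi)=(1+3\xi^2)/4$ and obtain
\[
 e_b(\xi)\ge(|b|+\xi)^3+(|b|-\xi)^3=2|b|(b^2-1)+8|b|\,k_2(\xi),
\]
with equality at $\xi=1$.

As for the examples, $(\xi-b)_+^3=e_b(\xi)$ when $\xi,b\ge0$. For $r>3$ the power $\xi^r$ is a positive multiple of $\int_0^\infty e_b(\xi)b^{r-4}\,db$. For $t>0$ we have $\cosh t\xi=\frac{t^4}{12}\int_\R e_b(\xi)e^{tb}\,db$, and $e^{s\xi^2/2}$ is a Gaussian average of these functions over $t$. This proves Proposition \ref{P_adm}.

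Mixtures of truncated cubes are familiar from the moment comparison inequalities of Eaton \cite{Eaton} and Pinelis \cite{Pinelis}.

\section{Localization Space and Reconstruction}
The \textit{localization space} $\mathcal P_\varphi$ is the range of $\boldsymbol P_\varphi$. It consists of those $g\in\mathcal W$ for which $G=0$ almost everywhere on $\{\hat\varphi=0\}$ and
\[
 \|g\|_\varphi^2=\int_{\{\hat\varphi\ne0\}}|G(\xi)|^2\,|\hat\varphi(\xi)|^{-2}\,d\xi<\infty .
\]
This is the Hilbert space norm used in \cite{Ham}, and $\|\boldsymbol P_\varphi f\|_\varphi\le\|f\|$. The autocorrelation function $\Phi(x)=\int e^{ix\cdot\xi}|\hat\varphi(\xi)|^2\,d\xi$ satisfies
\begin{equation}
 \langle g,\Phi(\cdot-x)\rangle_\varphi=g(x),\qquad\|\Phi(\cdot-x)\|_\varphi=\|\varphi\|. \label{rk}
\end{equation}

Choose distinct points $x_1,x_2,\ldots$ that form a dense subset of $X$; if $X$ is discrete, this is an enumeration of $X$. A nontrivial exponential sum vanishes only on a null set, so the functions $\Phi(\cdot-x_k)$ are linearly independent. The Gram--Schmidt process turns them into an orthonormal system $\Psi_n=\sum_{k\le n}c_{nk}\Phi(\cdot-x_k)$, known as the Newton basis \cite{MS}. The next proposition is standard.

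\begin{proposition}\label{P_series}
For each $g\in\mathcal P_\varphi$ the series
\begin{equation}
 \tilde g(x)=\sum_{n=1}^\infty\Bigl(\sum_{k=1}^n\overline{c_{nk}}\,g(x_k)\Bigr)\Psi_n(x) \label{series}
\end{equation}
converges in $\mathcal P_\varphi$ and uniformly, and $\tilde g=g$ on $X$. The worst relative error $\epsilon_X(x)=\sup_{g\ne0}|g(x)-\tilde g(x)|/\|g\|_\varphi$ is given by
\begin{equation}
 \epsilon_X(x)=\sup\{|h(x)|;\ h\in\mathcal P_\varphi,\ h|_X=0,\ \|h\|_\varphi\le1\}. \label{power}
\end{equation}
\end{proposition}
\textit{Proof.} By (\ref{rk}) the $n$th coefficient is $\langle g,\Psi_n\rangle_\varphi$. Thus the series converges in norm to the orthogonal projection of $g$ onto the closed span of the $\Phi(\cdot-x_k)$, and (\ref{rk}) makes the convergence uniform. The orthogonal complement of that span consists of the functions vanishing on $X$. So $h=g-\tilde g$ vanishes on $X$ and $\|h\|_\varphi\le\|g\|_\varphi$, with $h=g$ if $g|_X=0$. This proves Proposition \ref{P_series}.

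\medskip
\noindent\textbf{Remark 1} Let $X=\lambda\Z$ and assume the hypotheses of \cite{Ham}. The cardinal series of that paper represents the same orthogonal projection, so it has the same sum $\tilde g$. In general no method based on the samples has a smaller worst error than $\epsilon_X(x)$, since it cannot distinguish $h$ from $-h$ in (\ref{power}).

\begin{definition}
$C_w^{(d)}(\lambda)$ is the least constant $C$ such that $\epsilon_X^2(x)\le CM_w(\varphi)$ for all $\varphi$ and $X$ as in Section 2 and all $x\in\R^d$. It is $\infty$ if no such constant exists. $C_w^{\rm reg}(\lambda)$ is defined in the same way for $d=1$ and the single set $X=\lambda\Z$.
\end{definition}

For $h\in\mathcal W$ put
\[
 L_w(h)=\sup_{|\theta|=1}\int v(|\xi\cdot\theta|)\,|H(\xi)|\,d\xi .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}
 L_w(h)^2\le M_w(\varphi)\,\|h\|_\varphi^2,\qquad h\in\mathcal P_\varphi. \label{CS}
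\end{equation}
In view of (\ref{power}), the bound $\epsilon_X^2\le CM_w(\varphi)$ follows once we know that $\|h\|_\infty\le\sqrt C\,L_w(h)$ for all $h\in\mathcal W$ vanishing on $X$. The next proposition is a converse, and it will supply the lower bounds for the constants.

\begin{proposition}\label{P_test}
Fix $X$ and $x$, and suppose that $\epsilon_X^2(x)\le CM_w(\varphi)$ for all $\varphi$, where $C<\infty$. If a finite sum $p(y)=\sum_kc_ke^{iy\cdot\xi_k}$ with distinct frequencies vanishes on $X$, then
\[
 |p(x)|\le\sqrt C\,\sum_k|c_k|\,v(|\xi_k|).
\]
\end{proposition}
\textit{Proof.} We may assume that all $c_k\ne0$. Let $\eta>0$, $v_k=v(|\xi_k|)+\eta$ and $S=\sum_k|c_k|v_k$. Choose $\delta>0$ so small that the balls of radius $\delta$ about the $\xi_k$ are disjoint and $v(|\xi_k|+\delta)\le v_k$ for all $k$. Let $\chi$ be the uniform probability density on $\{|\zeta|<\delta\}$, and define $\varphi$ and $h$ by
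\[
 \hat\varphi(\xi)=\Bigl(\sum_k\frac{|c_k|}{v_k}\,\chi(\xi-\xi_k)\Bigr)^{1/2},\qquad
 h(y)=p(y)\int e^{i(y-x)\cdot\zeta}\chi(\zeta)\,d\zeta .
\]
Then $|H(\xi)|=\sum_k|c_k|\chi(\xi-\xi_k)$, so that $\|h\|_\varphi^2=S$. Also $M_w(\varphi)\le S$, $h|_X=0$ and $h(x)=p(x)$. Hence $|p(x)|^2\le CS^2$ by (\ref{power}). Letting $\eta\to0$ proves Proposition \ref{P_test}.

For $d=1$ one may add to $|\hat\varphi|^2$ an arbitrarily small multiple of the indicator function of $[-\Omega,\Omega]$. The resulting prefilter satisfies the Riesz basis condition of \cite{Ham}, so imposing that condition would not affect the lower bounds.

\section{Comparison with a Sine Wave}
We begin on the line. The first lemma uses the zero counting method of Duffin and Schaeffer \cite{DS38}, but the comparison with the sine is assumed only at one point in each half period, and at one extra point.

\begin{lemma}\label{L_zero}
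Let $q(z)=\int_{-\omega}^\omega e^{iz\eta}Q(\eta)\,d\eta$ with $Q\in L^1$, and let $c\ge0$. Suppose that the inequality
\[
 |q(y)|\le c\,|\sin\omega y|
\]
holds at some point $y_j$ of each interval $(j\pi/\omega,(j+1)\pi/\omega)$, $j\in\Z\setminus\{0\}$, and at two points $y^-<y^+$ of $(0,\pi/\omega)$. Then it holds on $[y^-,y^+]$.
\end{lemma}
\textit{Proof.} We may take $\omega=1$. Fix $x\in[y^-,y^+]$. After multiplication by a unimodular constant we have $q(x)\ge0$. Replacing $q(z)$ by $\frac12\bigl(q(z)+\overline{q(\bar z)}\bigr)$, we may also assume that $q$ is real on $\R$. Let $c'>c$ and $F(z)=c'\sin z-q(z)$.

We have $e^{-|\Im z|}q(z)\to0$ as $|z|\to\infty$. For $Q\in C^1$ this follows by partial integration, and in general by approximation in $L^1$. Let $K$ be a large integer. On the boundary of the square $|\Re z|,|\Im z|\le(K+\frac12)\pi$ we have $|\sin z|\ge\frac14e^{|\Im z|}$, and therefore $|q(z)|<c'|\sin z|$. By Rouch\'e's theorem $F$ has exactly $2K+1$ zeros in the square.

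At each point of the two sequences
\[
 -(K+\tfrac12)\pi<y_{-K}<\dots<y_{-1}<y^-,\qquad y^+<y_1<\dots<y_{K-1}<(K+\tfrac12)\pi
\]
the function $F$ has the strict sign of the sine, and this sign alternates along each sequence. So $F$ has $K+1$ zeros to the left of $y^-$ and $K$ zeros to the right of $y^+$ in the square. No zero remains for $[y^-,y^+]$. Since $F(y^-)>0$, it follows that $q(x)<c'\sin x$. Letting $c'\to c$ proves Lemma \ref{L_zero}.

\begin{theorem}[Aliasing Estimate]\label{T_alias}
Let $d=1$, let $h\in\mathcal W$ vanish on a $\lambda$-dense set $X$, and let $0<\omega\le\Omega$. Denote by $n(\xi)$ the integer nearest to $\xi/(2\omega)$. Then
\begin{equation}
 \|h\|_\infty\le2\int_{|\xi|>\omega}\Bigl(1+\min\bigl\{|n(\xi)|,\,\sec(\omega\lambda/2)\bigr\}\Bigr)|H(\xi)|\,d\xi, \label{alias}
\end{equation}
where the secant is read as $\infty$ for $\omega=\Omega$.
\end{theorem}
\textit{Proof.} First let $\omega<\Omega$. A point $x\notin X$ lies in a gap $(y^-,y^+)$ with $y^\pm\in X$ and $y^+-y^-\le\lambda$. Translations do not change $|H|$, so we may assume that the gap has midpoint $\pi/(2\omega)$. Let $I_j$ be the closed interval of length $\lambda$ centered at $(j+\frac12)\pi/\omega$. It lies in $(j\pi/\omega,(j+1)\pi/\omega)$ and meets $X$, and $|\sin\omega y|\ge\cos(\omega\lambda/2)$ for $y\in I_j$. Furthermore $y^\pm\in I_0$.

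Folding the spectrum of $h$ into $[-\omega,\omega]$ produces the function
\[
 q(z)=\int e^{iz(\xi-2\omega n(\xi))}H(\xi)\,d\xi,
\]
which is of the form required in Lemma \ref{L_zero}. For real $y$ we have
\begin{equation}
 |h(y)-q(y)|\le2\int_{|\xi|>\omega}\bigl|\sin\bigl(n(\xi)\omega y\bigr)\bigr|\,|H(\xi)|\,d\xi . \label{fold}
\end{equation}
Now let $y\in X\cap I_j$. Then $h(y)=0$, and $|\sin n\omega y|$ is bounded both by $|n||\sin\omega y|$ and by $\sec(\omega\lambda/2)|\sin\omega y|$. Thus $|q(y)|\le c|\sin\omega y|$ with
\[
 c=2\int_{|\xi|>\omega}\min\bigl\{|n(\xi)|,\sec(\omega\lambda/2)\bigr\}|H(\xi)|\,d\xi .
\]
Lemma \ref{L_zero} gives $|q(x)|\le c$. A second application of (\ref{fold}), at $y=x$, yields (\ref{alias}).

For $\omega=\Omega$ the right-hand side of (\ref{alias}) is infinite unless $\int|\xi||H(\xi)|\,d\xi<\infty$. In the latter case we let $\omega$ increase to $\Omega$ and use dominated convergence. This proves Theorem \ref{T_alias}.

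\medskip
We turn to arbitrary dimension. A real function $f$ of exponential type $\omega$ with $|f|\le M$ satisfies the Duffin--Schaeffer inequality $f'^2+\omega^2f^2\le\omega^2M^2$, which is derived in \cite{DS37} from an interpolation formula. Butzer, Schmeisser and Stens \cite{BSS} extended formulas of this kind, and Bernstein's inequality, to non-bandlimited functions by adding remainder terms. We need a version in which the remainder is paid for exactly by a decrease of the coefficients. It is obtained by the classical device of damping the series with a bandlimited factor.

\begin{lemma}\label{L_boas}
Let $0<a\le2$ and $\alpha\in\R\setminus\pi\Z$. Put $t_n=\alpha+n\pi$ and $\kappa=\frac a3\sin^2\alpha$. There are numbers $p_n\ge0$ with $\sum_{n\in\Z}p_n=1-\kappa$ such that
\begin{equation}
 \Bigl|\cos\alpha+i\xi\sin\alpha-\sum_{n\in\Z}(-1)^np_ne^{i\xi t_n}\Bigr|\le\kappa\,k_a(\xi)\quad\forall\xi\in\R. \label{boas}
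\end{equation}
\end{lemma}
\textit{Proof.} Define
\[
 R(\xi)=\cos\alpha+i\xi\sin\alpha-\sin^2\alpha\sum_{n\in\Z}\frac{(-1)^n}{t_n^2}\,e^{i\xi t_n}.
\]
The functions $e^{i\xi t_n}$ form an orthogonal basis of $L^2(-1,1)$, and
\[
 \frac12\int_{-1}^1(\cos\alpha+i\xi\sin\alpha)e^{-i\xi t_n}\,d\xi=\frac{(-1)^n\sin^2\alpha}{t_n^2}.
\]
Hence the continuous function $R$ vanishes on $[-1,1]$. By Poisson's summation formula its distributional second derivative is $2\sin^2\alpha\sum_{j\,\rm odd}e^{ij\alpha}\delta_j$. Therefore
\begin{equation}
 R(\xi)=2\sin^2\alpha\sum_{j=1,3,5,\ldots}\bigl[e^{ij\alpha}(\xi-j)_++e^{-ij\alpha}(-\xi-j)_+\bigr]. \label{R}
\end{equation}
In particular $|R|\le2\sin^2\alpha\cdot J$, where $J(\xi)=\sum_{j=1,3,5,\ldots}(|\xi|-j)_+$.

Let $\tau(s)=a^{-2}(a-|s|)_+$. This is an even probability density, so convolution with $\tau$ preserves affine functions. Consequently $R*\tau$ is the expression inside the modulus in (\ref{boas}), with
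\[
 p_n=\frac{\sin^2\alpha}{t_n^2}\Bigl(\frac{\sin(at_n/2)}{at_n/2}\Bigr)^2\ge0 .
\]
The second derivative of $J*\tau$ is $\sum_{j\,\rm odd}\tau(\cdot-j)$ and has period $2$. For $|\xi|\le1$ only the term $j=1$ of $J$ contributes to $(J*\tau)(\xi)$, and
\begin{equation}
 \int(\pm\xi+s-1)_+\,\tau(s)\,ds=\frac{(a-1\pm\xi)_+^3}{6a^2}. \label{cube}
\end{equation}
Comparison with (\ref{ka}) shows that $J*\tau=\frac a6k_a$ on $\R$. This gives (\ref{boas}).

It remains to compute $\sum p_n$. By (\ref{R}) we have $R(\xi)=2e^{i\alpha}\sin^2\alpha\,(\xi-1)_+$ on $[-1,3]$, so (\ref{cube}) gives $(R*\tau)(1)=\kappa e^{i\alpha}$. On the other hand $(-1)^ne^{it_n}=e^{i\alpha}$, whence $(R*\tau)(1)=e^{i\alpha}(1-\sum p_n)$. This proves Lemma \ref{L_boas}.

\begin{lemma}[Duffin--Schaeffer Inequality under a Moment Condition]\label{L_DS}
Let $h\in\mathcal W$, $M=\|h\|_\infty$, $|\theta|=1$, $0<a\le2$ and $\omega>0$. If
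\[
 \int k_a(\xi\cdot\theta/\omega)\,|H(\xi)|\,d\xi\le M,
\]
then for every $x\in\R^d$ the function $f(t)=\Re\,h(x+t\theta)$ satisfies $f'^2+\omega^2f^2\le\omega^2M^2$ on $\R$.
\end{lemma}
\textit{Proof.} Since $k_a$ grows quadratically, we may differentiate $f$ under the integral sign. In the expression inside the modulus in (\ref{boas}) we replace $\xi$ by $\xi\cdot\theta/\omega$, multiply by $e^{i(x+t\theta)\cdot\xi}H(\xi)$, integrate and take real parts. The result is
\[
 \Bigl|f(t)\cos\alpha+\frac{f'(t)}\omega\sin\alpha-\sum_{n\in\Z}(-1)^np_nf\Bigl(t+\frac{t_n}\omega\Bigr)\Bigr|\le\kappa M .
\]
The sum has modulus at most $(1-\kappa)M$. Hence $|f\cos\alpha+\omega^{-1}f'\sin\alpha|\le M$, and the supremum over $\alpha$ proves Lemma \ref{L_DS}.

\begin{theorem}\label{T_alt}
Let $X\subseteq\R^d$ be $\lambda$-dense, let $0<\omega\le\Omega$ and let $w$ be $\omega$-admissible. Then every $h\in\mathcal W$ satisfies at least one of the inequalities
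\[
 \|h\|_\infty\le\frac{L_w(h)}{v(\omega)},\qquad\quad \|h\|_\infty\cos\frac{\omega\lambda}2<\sup_{y\in X}|h(y)|.
\]
\end{theorem}
\textit{Proof.} Put $M=\|h\|_\infty$ and suppose that $L_w(h)<v(\omega)M$. The maximum of $|h|$ is attained at some point $x$, and we may assume $h(x)=M$. Following \cite{OU}, we restrict $h$ to a line through $x$ and a nearest sampling point $x+t\theta\in X$, where $|\theta|=1$ and $0\le t\le\lambda/2$. By (\ref{adm}),
\[
 c\int|H|\,d\xi+\iint k_a(\xi\cdot\theta/\omega)|H(\xi)|\,d\xi\,dm(a)<v(\omega)M=cM+\int M\,dm(a).
\]
Since $\int|H|\,d\xi\ge M$, there is an $a$ with $\int k_a(\xi\cdot\theta/\omega)|H(\xi)|\,d\xi<M$. Because $k_a(u)\asymp u^2$ at infinity, dominated convergence shows that this inequality persists when $\omega$ is replaced by some $\omega'\in(0,\omega)$.

Let $f(s)=\Re\,h(x+s\theta)$. By Lemma \ref{L_DS}, for each $M'>M$ the derivative of $\arccos(f/M')$ has modulus at most $\omega'$. Letting $M'\to M$ and using $f(0)=M$, we get
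\[
 \arccos\frac{f(t)}M\le\omega't<\frac{\omega\lambda}2\le\frac\pi2 .
\]
Thus $|h(x+t\theta)|\ge f(t)>M\cos(\omega\lambda/2)$. This proves Theorem \ref{T_alt}.

\section{Error Estimates}
We use the two quantities
\begin{eqnarray}
 A_w(\lambda)&=&\inf_{N\ge1}\max\Bigl\{w\bigl((1-\tfrac1N)\Omega\bigr),\,\frac{w(N\Omega)}{N^2}\Bigr\}, \label{A}\\
 B_w(\lambda)&=&\inf_{0\le\xi\le\Omega}\Bigl(\frac{v(\xi)+v(2\Omega-\xi)}2\Bigr)^2, \label{B}
\end{eqnarray}
where $N$ is a real variable, and we read $1/0$ as $\infty$.

We also need Beurling's theorem in the form of \cite[Theorem 3]{OU}: if $u$ is bounded with spectrum in $\{|\xi|\le\omega\}$, $\omega<\Omega$, and $X$ is $\lambda$-dense, then $\|u\|_\infty\le\sec(\omega\lambda/2)\sup_X|u|$. Suppose that $h\in\mathcal W$ vanishes on $X$, and apply this to the part $u$ of $h$ with frequencies $|\xi|\le\omega$. Since $\|h-u\|_\infty\le\int_{|\xi|>\omega}|H|\,d\xi$, we obtain
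\begin{equation}
 \|h\|_\infty\le\bigl(1+\sec(\omega\lambda/2)\bigr)\int_{|\xi|>\omega}|H(\xi)|\,d\xi,\qquad0\le\omega<\Omega. \label{Beu}
\end{equation}
This is the inequality behind (\ref{viaB}).

\begin{theorem}\label{T_all}
For every weight $w$ and every $\lambda>0$,
\[
 \frac1{10\,A_w(\lambda)}\le C_w^{(1)}(\lambda)\le\frac{16}{A_w(\lambda)}.
\]
The right-hand inequality is an equality for the weight $w_*$ that vanishes on $[0,\Omega)$ and equals $(\xi/\Omega)^2$ on $[\Omega,\infty)$.
\end{theorem}
\textit{Proof.} After a dilation we may assume $\Omega=1$ and $\lambda=\pi$.

\smallskip
\noindent\textbf{Upper bound.} Suppose that $\gamma=\sqrt{A_w(\lambda)}>0$. Put
\[
 N_0=\inf\{N\ge1;\ v(1-1/N)\ge\gamma\}\in[1,\infty],\qquad\omega=1-1/N_0 .
\]
For $1\le N<N_0$ we have $v(1-1/N)<\gamma$, so $v(N)\ge\gamma N$ by (\ref{A}). If $N_0<\infty$, then also $v(\xi)\ge\gamma$ for $\xi>\omega$. By monotonicity it follows in all cases that
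\begin{equation}
 v(\xi)\ge\gamma\min\bigl\{\max\{1,\xi\},N_0\bigr\}\quad\forall\xi>\omega. \label{vlow}
\end{equation}
Let $h\in\mathcal W$ vanish on a $\pi$-dense set. If $\omega\le\frac12$, then (\ref{Beu}) and (\ref{vlow}) give $\|h\|_\infty\le(1+\sqrt2)L_w(h)/\gamma$.

If $\omega>\frac12$, we use Theorem \ref{T_alias}. For $|\xi|>\omega$ the integer $n=|n(\xi)|$ is positive and $|\xi|\ge(2n-1)\omega\ge n-\frac12$. Treating $n=1$ and $n\ge2$ separately, we find $2(1+n)\le4\max\{1,|\xi|\}$. Moreover $\sec(\omega\pi/2)=1/\sin(\pi/(2N_0))\le N_0$ and $2(1+N_0)\le4N_0$. Thus (\ref{alias}) and (\ref{vlow}) give $\|h\|_\infty\le4L_w(h)/\gamma$. In both cases the upper bound follows from (\ref{power}) and (\ref{CS}).

\smallskip
\noindent\textbf{Lower bound.} Suppose that $C=C_w^{(1)}(\lambda)<\infty$. Fix $N\ge1$ and put $V=\max\{v(1-1/N),v(N)/N\}$. We have to show $CV^2\ge1/10$. If $N\le3$, Proposition \ref{P_test} with $p(x)=\sin x$ gives $1\le\sqrt C\,v(1)\le3\sqrt C\,V$, which suffices.

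If $N>3$, put $\omega=1-1/N$ and $y_0=\pi/(2N)$, and choose an odd integer $\ell$ with $|\ell-N|\le1$. Then $\ell\ge3$ and $\ell\omega<N$. Consider
\[
 p(x)=\sin\omega x-b\sin\ell\omega x,\qquad b=\frac{\sin y_0}{\sin\ell y_0}.
\]
From $|\ell y_0-\pi/2|\le y_0$ we get $0<b\le\tan y_0\le\sqrt3/N$. The function $p$ vanishes whenever $\omega x\in\pi\Z+\{0,\pm y_0\}$. The gaps between these points are $y_0/\omega<\pi$ and $(\pi-2y_0)/\omega=\pi$. At the point where $\omega x=\pi/2-\pi/(2\ell)$ we have $p(x)=\cos(\pi/(2\ell))\ge\sqrt3/2$. Proposition \ref{P_test} now yields
\[
 \frac{\sqrt3}2\le\sqrt C\Bigl(v(\omega)+\frac{\sqrt3}Nv(N)\Bigr)\le(1+\sqrt3)\sqrt C\,V,
\]
and $3/(4(1+\sqrt3)^2)>1/10$.

\smallskip
\noindent\textbf{The weight $\boldsymbol{w_*}$.} Here $A_{w_*}(\lambda)=1$; put $C=C^{(1)}_{w_*}(\lambda)$. Let $\ell$ be an odd positive integer, $0<\eta<1$, $z(x)=e^{2ix/(\ell+\eta)}$ and
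\[
 p(x)=e^{-i\ell x/(\ell+\eta)}\prod_{j=0}^{\ell}\bigl(z(x)-z(j\pi)\bigr).
\]
The zeros of $p$ have gaps $\pi$ and $\pi\eta$. All its frequencies lie in $(-1,1)$ except for $(\ell+2)/(\ell+\eta)$, which has coefficient $1$. Hence $\|p\|_\infty\le\sqrt C\,(\ell+2)/\ell$ by Proposition \ref{P_test}. As $\eta\to0$, the product, regarded as a polynomial in $z$, tends to $(z^\ell-1)(z-1)$, which equals $4$ at $z=-1$. Letting $\ell\to\infty$ afterwards, we get $C\ge16$. This proves Theorem \ref{T_all}.

\medskip
For regular sampling, a refinement of the argument of Weiss and Brown gives the exact constant.

\begin{proposition}\label{P_reg}
For every weight, $C_w^{\rm reg}(\lambda)=1/B_w(\lambda)$.
\end{proposition}
\textit{Proof.} Let $h\in\mathcal W$ vanish on $\lambda\Z$. All Fourier coefficients of $\sum_nH(\xi+2n\Omega)$ are then zero. So for almost all $\xi\in[-\Omega,\Omega]$ the numbers $S_0=|H(\xi)|$ and $S_1=\sum_{n\ne0}|H(\xi+2n\Omega)|$ satisfy $S_0\le S_1$. Since $v$ is nondecreasing,
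\begin{eqnarray*}
 \sum_{n\in\Z}v(|\xi+2n\Omega|)\,|H(\xi+2n\Omega)|&\ge&v(|\xi|)S_0+v(2\Omega-|\xi|)S_1\\
 &\ge&\frac{v(|\xi|)+v(2\Omega-|\xi|)}2\,(S_0+S_1).
\end{eqnarray*}
Integration gives $L_w(h)\ge\sqrt{B_w(\lambda)}\,\|h\|_\infty$, and hence $C_w^{\rm reg}(\lambda)\le1/B_w(\lambda)$. The opposite inequality follows from Proposition \ref{P_test} with $p(y)=e^{iy\xi}-e^{iy(\xi-2\Omega)}$ and $x=\lambda/2$. This proves Proposition \ref{P_reg}.

\subsection{Example: Monomial Weight $w(\xi)=\xi^s$ on the Line}
For $s\ge2$ the function $v$ is convex, so $C_w^{\rm reg}(\lambda)=\Omega^{-s}$. For $s\ge6$, Proposition \ref{P_adm} and Theorem \ref{T_alt} with $\omega=\Omega$ show that $C_w^{(1)}(\lambda)$ has the same value. Some restriction on $s$ is necessary here, as the next result shows.

\begin{proposition}\label{P_mono}
For $0<s\le4$ put $K_s=\sup_{0<u\le2}u^{-s}\bigl(1-\cos(\pi u/2)\bigr)^2$. If $0<s\le\pi$, then $C_w^{(1)}(\lambda)=K_s\Omega^{-s}$, where $K_s>1$ for $s<\pi$ and $K_\pi=1$. If $\pi<s<6$, then $1\le\Omega^sC_w^{(1)}(\lambda)\le9/4$.
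\end{proposition}
\textit{Proof.} We first bound the error of linear interpolation of $e^{it}$ on $[-\vartheta,\vartheta]$, where $0<\vartheta\le\pi$. With $S=(\sin\vartheta)/\vartheta$, we claim that
\begin{equation}
 (\cos t-\cos\vartheta)^2+(\sin t-St)^2\le(1-\cos\vartheta)^2,\qquad0\le t\le\vartheta. \label{lin}
\end{equation}
Indeed, $0\le\sin t-St\le(1-S)\sin t$, and
\[
 (1-\cos\vartheta)^2-(\cos t-\cos\vartheta)^2=(1-\cos t)(1+\cos t-2\cos\vartheta).
\]
So it is enough to have $(1+\cos t)S(2-S)\ge2\cos\vartheta$. This is clear if $\cos\vartheta\le0$. Otherwise $S\ge\cos\vartheta$, and the left-hand side is at least $(1+\cos\vartheta)(2-\cos\vartheta)\cos\vartheta\ge2\cos\vartheta$. This proves (\ref{lin}). Negative $t$ are covered by symmetry, and for $\vartheta>\pi$ the error is trivially at most $2$.

If $h\in\mathcal W$ vanishes on a $\lambda$-dense set, its linear interpolant on each gap is zero. For $s\le4$ it follows that
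\[
 \|h\|_\infty\le\int\bigl(1-\cos\min\{\pi,|\xi|\lambda/2\}\bigr)|H(\xi)|\,d\xi\le\sqrt{K_s}\,\Omega^{-s/2}L_w(h),
\]
so $C_w^{(1)}(\lambda)\le K_s\Omega^{-s}$.

The logarithmic derivative of the function defining $K_s$ has the sign of $\pi u\cot(\pi u/4)-s$. The first term decreases on $(0,2]$ from $4$ to $0$ and equals $\pi$ at $u=1$. So for $s\le\pi$ the supremum is attained at some $u\in[1,2)$, with $K_s>1$ for $s<\pi$ and $K_\pi=1$. For this $u$ the zeros of $p(x)=\cos(u\Omega x)-\cos(\pi u/2)$ have gaps $\lambda$ and $(2/u-1)\lambda\le\lambda$. Proposition \ref{P_test} at $x=0$ gives $C_w^{(1)}(\lambda)\ge K_s\Omega^{-s}$.

For $\pi<s\le4$ only $u\le1$ matters in the supremum, and $K_s\le\pi^4/64<9/4$. For $4<s<6$ we note that $k_1(u)\le|u|^3$ by the proof of Proposition \ref{P_adm}. The function $k_1(u)-\frac32u^2$ has period $2$ and is nonpositive on $[-1,1]$. Hence $k_1(u)\le\frac32|u|^{s/2}$, and we apply Theorem \ref{T_alt} to the $\Omega$-admissible weight $k_1(\xi/\Omega)^2$. The lower bound comes from regular sampling. This proves Proposition \ref{P_mono}.

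The exact constant for $\pi<s<6$ is not determined here. For $s=2$ we have $K_2=1.2955\ldots$\,. In terms of the soft bandwidth $\sigma(\varphi)=\|\xi\hat\varphi\|/\|\varphi\|$ of \cite{Ham}, this yields for every $\lambda$-dense $X\subseteq\R$ the best possible inequality
\[
 \epsilon_X^2(x)\le\frac{K_2}{\pi^2}\,\bigl(\sigma(\varphi)\lambda\bigr)^2\|\varphi\|^2,\qquad\frac{K_2}{\pi^2}=0.1312\ldots
\]
For $X=\lambda\Z$ the best factor is $1/\pi^2$. The factor obtained in \cite[Section 5.1]{Ham} is $1$.

\section{Sampling Theorem}
We can now collect our results.

\begin{theorem}[Sharp Generalized Sampling Theorem]\label{T_main}
Let $\varphi$, $w$ and the $\lambda$-dense set $X\subseteq\R^d$ satisfy (i)--(iii) of Section 2. For every $g\in\mathcal P_\varphi$ the series (\ref{series}) converges in $\mathcal P_\varphi$ and uniformly to a function $\tilde g$ that agrees with $g$ on $X$. At every point $x$ the relative error obeys the following estimates.

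\smallskip
\noindent(a) If $d=1$ and $A_w(\lambda)>0$, then
\begin{equation}
 \epsilon_X^2(x)\le\frac{16\,M_w(\varphi)}{A_w(\lambda)}. \label{mainA}
\end{equation}
(b) If $w$ is $(\pi/\lambda)$-admissible, for instance $w(\xi)=e^{s\xi^2}$ with $s>0$ or $w(\xi)=\xi^s$ with $s\ge6$, then in every dimension
\begin{equation}
 \epsilon_X^2(x)\le\frac{M_w(\varphi)}{w(\pi/\lambda)}. \label{mainB}
\end{equation}
(c) If $d=1$, $X=\lambda\Z$ and $B_w(\lambda)>0$, then
\begin{equation}
 \epsilon_X^2(x)\le\frac{M_w(\varphi)}{B_w(\lambda)}. \label{mainC}
\end{equation}
As bounds for all prefilters and all the sets concerned, (\ref{mainB}) and (\ref{mainC}) are best possible for each $w$ and $\lambda$ to which they apply. In (\ref{mainA}) the constant $16$ is best possible for $w=w_*$, and for no weight can it be lowered below $1/10$. If $A_w(\lambda)=0$ in (a), or $B_w(\lambda)=0$ in (c), then no fixed multiple of $M_w(\varphi)$ is a bound.
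\end{theorem}
\textit{Proof.} Convergence and interpolation are Proposition \ref{P_series}. The assertions on (a) and (c) are Theorem \ref{T_all} and Proposition \ref{P_reg}. For (b), apply Theorem \ref{T_alt} with $\omega=\Omega$ to a function $h\in\mathcal P_\varphi$ vanishing on $X$. The second alternative reads $0<0$, so the first one holds, and (\ref{power}) and (\ref{CS}) give (\ref{mainB}). Its sharpness follows from Proposition \ref{P_test} with $X=\lambda\Z\times\R^{d-1}$ and $p(y)=\sin\Omega y_1$. This proves Theorem \ref{T_main}.

Since $B_w(\lambda)\ge w(\Omega)/4$, part (c) together with Remark 1 contains (\ref{old}) for all the weights allowed in \cite{Ham}. The choice $w=w_*$ in part (a) gives, for every $\lambda$-dense $X\subseteq\R$,
\begin{equation}
 \epsilon_X^2(x)\le\frac{16\lambda^2}{\pi^2}\int_{|\xi|\ge\pi/\lambda}\xi^2|\hat\varphi(\xi)|^2\,d\xi . \label{tail}
\end{equation}
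Frequencies below $\pi/\lambda$ do not enter this bound at all, just as in the Weiss--Brown estimate for regular sampling. The factor $\xi^2$ cannot be avoided: a weight vanishing on $[0,\Omega)$ has $A_w(\lambda)>0$ only if it is at least a positive multiple of $\xi^2$ on $[\Omega,\infty)$.

\medskip
\noindent\textbf{Remark 2} Inequality (\ref{old}) itself is false for irregular sampling, whatever absolute constant replaces $8$. To see this, fix an integer $N\ge1$ and let $w$ equal $\delta$ on $[0,\Omega)$, $1$ on $[\Omega,2N\Omega)$ and $\xi^2/\delta$ beyond. As $\delta\to0$ the series in (\ref{old}) tends to $N$. But $A_w(\lambda)\le N^{-2}$ for small $\delta$, so that $C_w^{(1)}(\lambda)\ge N^2/10$.

\medskip
\noindent\textbf{Remark 3} Part (a) does not extend to $d\ge2$. Take $\Omega=1$, $N\ge3$, $b=4/N^2$ and $p(y)=\cos\omega y_1+b\cos Ny_2$. From any point we can achieve $|\cos\omega y_1|\le b$ by moving $y_1$ by at most $(\pi/2-b)/\omega$. We can then reach a zero of $p$ by moving $y_2$ by at most $\pi/N$. Since $(\pi/2-b)^2+(\pi/N)^2<(\pi/2)^2$, the zero set is $\pi$-dense for some $\omega<1$. Proposition \ref{P_test} at $x=0$ gives $C^{(d)}_{w_*}(\pi)\ge N^2/16$ for every $N\ge3$, so this constant is infinite.

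\medskip
\noindent\textbf{Remark 4} Theorem \ref{T_alt} also covers samples with errors of modulus at most $\delta$. Let $g_\delta$ be the element of least norm in the closed convex set of signals in $\mathcal P_\varphi$ that fit the data to within $\delta$. That set contains $g$, so $\|g-g_\delta\|_\varphi\le\|g\|_\varphi$ and $|g-g_\delta|\le2\delta$ on $X$. If $\omega<\Omega$ and $w$ is $\omega$-admissible, it follows that
\[
 \|g-g_\delta\|_\infty\le\max\Bigl\{\sqrt{\frac{M_w(\varphi)}{w(\omega)}}\,\|g\|_\varphi,\ \frac{2\delta}{\cos(\omega\lambda/2)}\Bigr\}.
\]

\subsection{Instances of the Sampling Theorem}
We revisit the three prefilters of \cite{Ham}. In each case $X$ is an arbitrary $\lambda$-dense set.

\medskip
\noindent 1) Let $d=1$ and let $\hat\varphi$ be a multiple of the indicator function of $[-\pi\beta,\pi\beta]$. For $\lambda\le1/\beta$ the integral in (\ref{tail}) is zero. We recover the classical fact that a bandlimited finite-energy signal is determined by samples whose gaps do not exceed the Nyquist interval.

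\medskip
\noindent 2) Let $d$ be arbitrary and $\hat\varphi(\xi)=(2\pi)^{-d/2}e^{-|\xi|^2/(2\beta^2)}$. For every unit vector $\theta$ and $\omega\ge0$,
\[
 T(\omega)=\int_{|\xi\cdot\theta|\ge\omega}|\hat\varphi(\xi)|^2\,d\xi=\|\varphi\|^2\,\mathrm{erfc}(\omega/\beta).
\]
We choose the weight as in the tail comparison of Pinelis \cite{Pinelis}. Put $r=-T'(\Omega)/T(\Omega)$ and $b=\Omega-6/r$. The inequality $\mathrm{erfc}\,u\le e^{-u^2}/(u\sqrt\pi)$ gives $r\ge2\Omega/\beta^2$, so $b\ge0$ if $\Omega\ge\sqrt3\beta$. Since $T$ is log-concave, $T(\omega)\le T(\Omega)e^{-r(\omega-\Omega)}$. For $w(\xi)=(\xi-b)_+^6$ we therefore have
\[
 M_w(\varphi)=\int_b^\infty6(\omega-b)^5\,T(\omega)\,d\omega\le\frac{720\,e^6}{r^6}\,T(\Omega),\qquad w(\Omega)=\frac{6^6}{r^6}.
\]
As $720(e/6)^6<6.23$, inequality (\ref{mainB}) becomes
\begin{equation}
 \epsilon_X^2(x)\le6.23\,\|\varphi\|^2\,\mathrm{erfc}\Bigl(\frac\pi{\beta\lambda}\Bigr),\qquad0<\lambda\le\frac\pi{\sqrt3\,\beta}. \label{gauss}
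\end{equation}
This range includes the critical sampling interval $1/\beta$ of \cite{Ham}. The exponential rate in (\ref{gauss}) is twice the one in \cite[Section 6.1]{Ham}. That rate can also be reached from (\ref{Beu}), but with a loss of order $(\beta\lambda)^{-4}$.

By contrast, (\ref{gauss}) is sharp to within a factor $2$ as $\beta\lambda\to0$. For $d=1$ define $D$ by $1/D(\xi)=|\hat\varphi(\xi)|^{-2}+|\hat\varphi(\xi-2\Omega)|^{-2}$, and let
\[
 h(x)=(1-e^{-2i\Omega x})\int_0^{2\Omega}e^{i(x-\lambda/2)\xi}D(\xi)\,d\xi .
\]
Then $h$ vanishes on $\lambda\Z$, $\|h\|_\varphi^2=\int_0^{2\Omega}D\,d\xi$ and $h(\lambda/2)=2\int_0^{2\Omega}D\,d\xi$. Hence
\[
 \epsilon_{\lambda\Z}^2(\lambda/2)\ge\frac{2\|\varphi\|^2}{\sqrt\pi\,\beta}\,e^{-\Omega^2/\beta^2}\int_{-\Omega}^\Omega\frac{e^{-\eta^2/\beta^2}\,d\eta}{\cosh(2\Omega\eta/\beta^2)}=\bigl(\pi+o(1)\bigr)T(\Omega).
\]
For $d>1$ the same lower bound holds with $X=\lambda\Z\times\R^{d-1}$, as one sees by multiplying $h$ by the autocorrelation function in the remaining variables.

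\medskip
\noindent 3) Let $d=1$ and let $\varphi$ be a B-spline of order $m\ge2$, so that $|\hat\varphi(\xi)|^2\le(2\pi)^{-1}(2/\xi)^{2m}$. Then (\ref{tail}) gives
\[
 \epsilon_X^2(x)\le\frac{32}{\pi(2m-3)}\Bigl(\frac{2\lambda}\pi\Bigr)^{2m-1}\quad\forall\lambda>0 .
\]
The order $2m-1$ is the one familiar from kernel interpolation \cite{WS}, \cite{Wend}, whereas the monomial weights in \cite{Ham} give each order below $2m-1$. Here the constant is explicit, and the values $\lambda=\frac12,\frac13,\ldots$, at which the Riesz basis condition fails, need no separate treatment.

\end{document}
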